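# An Integer Staircase for the Price of Bid Privacy in Crowdsensing Auctions

Claude

*Autonomous unpublished manuscript*

Abstract—**Crowdsensing platforms recruit users through reverse auctions, and differential privacy keeps the published winners from revealing the bids. We determine how much social cost this protection alone forces. Suppose that a user can perform at most $K$ tasks, a task has at most $f$ bidders, and bids lie in $[1,B]$, where $f,B\ge\ln^2K$. Let the privacy budget be $\epsilon=\ln(fB)+(\ln K)/x$ for a fixed non-integer $x>0$. We prove that the best worst-case approximation ratio of an $\epsilon$-differentially private mechanism tends to exactly $\lceil x\rceil$ as $K\to\infty$. The lower bound assumes nothing about running time or incentives. We match it with an individually rational mechanism that is truthful in expectation but does not run in polynomial time. When $f\ge K^{\Omega(1)}$, we locate each fixed step of this staircase to within an additive constant in $\epsilon$. We also show that no mechanism has both the privacy and the social cost guarantees stated for BidGuard with the log score function.**

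## I. Introduction

A crowdsensing platform buys measurements from smartphone users. Each user offers a set of sensing tasks at a price, and the platform selects winners who can complete all the tasks between them. In a truthful auction such as TRAC [3], these prices are the users' true costs, so announcing the winners can expose private information.

BidGuard, proposed by Lin, Yang, Li, Xu and Xue [1], addresses this threat with differential privacy [4]. It randomizes the greedy algorithm for weighted set cover. With its log score function, it is claimed to have social cost $O(H_K)$ times the optimum at every privacy budget. Here $K$ is the size of the largest task set and $H_K$ is the $K$-th harmonic number. The authors call this asymptotically optimal because set cover is hard to approximate.

That argument concerns computation and says nothing about privacy. Suppose that the platform can solve its covering problems exactly. How close to the optimum can it come while protecting the bids, and what budget does each improvement require?

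In this paper, we show that the answer is a staircase. Let every task have at most $f$ bidders and let the bids lie in $[1,B]$. For large $K$ and $f,B\ge\ln^2K$, the steps occur near the budgets
$$\epsilon_J=\ln(fB)+\frac{\ln K}{J},\qquad J=1,2,3,\ldots\tag{1}$$
Slightly above $\epsilon_J$, a ratio close to $J$ is achievable. Slightly below it, nothing appreciably better than $J+1$ is. For example, ratio $1.99$ requires essentially the same budget as ratio $1.01$, while ratio $2.01$ saves about $\frac12\ln K$.

Our contributions are the following. In each, $\eta\in(0,1)$ is an arbitrary constant.

- **Lower bound.** For fixed $J$, large $K$ and $f,B\ge\ln^2K$, we construct systems on which every $\epsilon$-differentially private mechanism has expected ratio at least $J+1-\eta$, for all $\epsilon$ up to $\epsilon_J-O(1+\ln K/\ln f)$ (Theorem 1).
- **Matching mechanism.** For all $J,K,f$ and $B$, our mechanism StageGuard has expected ratio at most $J+\eta$ with budget $\epsilon_J+\ln(6J(J+1)/\eta)$. It is individually rational and truthful in expectation. It solves $J$ set cover instances exactly (Theorem 3).
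- **The optimal ratio.** For $f,B\ge\ln^2K$ and $K\to\infty$, these bounds give the exact limit of the optimal ratio between consecutive steps, under both pure and approximate differential privacy. They also give its leading constant when $\epsilon-\ln(fB)$ is $\omega(\ln\ln K)$ and $o(\ln K)$ (Theorem 4).
- **Consequence for BidGuard.** A single-task case of our argument contradicts Theorem 6 of [1] (Theorem 2 and the remarks after it).

These budgets are large compared with those usually sought in practice. The lower bounds show that worst-case guarantees cannot be had for less.

Section II discusses earlier work, and Section III sets up the problem. Section IV proves the lower bounds, and Section V presents the mechanism. Section VI combines the two, and Section VII concludes.

## II. Related Work

McSherry and Talwar [7] introduced the exponential mechanism, and Huang and Kannan [8] made it exactly truthful for social welfare. It underlies the bid-private sensing auctions of Jin *et al.* [5], Jin and Zhang [6], and Lin *et al.* [1, 2]. These papers analyze particular mechanisms. We know of no published result that determines the optimal ratio in the model of [1].

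Gupta *et al.* [9] proved tight bounds for private set cover when the elements to be covered are private and the costs are public. Kamath *et al.* [10] recently gave parameterized algorithms and lower bounds in that setting. Here the roles are reversed: the set system is public and the costs are private.

The closest lower bounds concern private edge weights. Sealfon [11] and Imola *et al.* [12] bound the additive error for spanning trees and matchings by hiding a cheap edge among expensive ones in many independent places. Our Lemma 4.1 follows that plan. Hiding a cheap user among the bidders for one task, however, cannot give a bound beyond $\epsilon\approx\ln(fB)$. Our new ingredient is a system that hides her among roughly $fK^{1/J}$ users and charges a factor close to $J+1$ for missing her. It is related in spirit to the covering gadgets of Lund and Yannakakis [15] and Feige [16].

A tradeoff of similar shape is known for streaming set cover. Refining an algorithm of Har-Peled *et al.* [13], Assadi [14] obtains ratio $J+\eta$ with $\tilde O(nm^{1/J})$ space for $n$ sets and $m$ elements, and proves a corresponding space lower bound. From this work we take the idea of using $J$ rounds, each of which costs about one optimum and shrinks the uncovered set by a $J$-th root. Our perturbation is a variant of randomized response [17]. Our payments adapt the single-call method of Babaioff *et al.* [18].

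## III. Model and Problem Formulation

This section describes the auction, the attacker, and the quantity that we want to determine.

### A. System Model

We use the model of [1]. A *system* consists of a task set $\mathcal T$, a user set $\mathcal U$, and a public set $\Gamma_i\subseteq\mathcal T$ of the tasks that each user $i$ can perform. It is a *$(K,f)$-system* if $|\Gamma_i|\le K$ for all $i$ and every task belongs to at least 2 and at most $f$ of the sets $\Gamma_i$.

User $i$ has a private cost $c_i\in[1,B]$ and submits a bid $b_i\in[1,B]$, where $B>1$. For $S\subseteq\mathcal U$, write $\Gamma(S)=\bigcup_{i\in S}\Gamma_i$ and $b(S)=\sum_{i\in S}b_i$. We call $S$ a *cover* if $\Gamma(S)=\mathcal T$, and we let $\mathcal{OPT}$ be the least value of $b(S)$ over all covers.

A mechanism outputs a random cover $\mathcal S$ and pays $p_i$ to each winner $i\in\mathcal S$. A winner's utility is $p_i-c_i$. A loser receives nothing and has utility 0. The *ratio* of the mechanism at a bid profile is the random variable
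$$\rho=b(\mathcal S)/\mathcal{OPT}.$$
We write $[k]=\{1,\ldots,k\}$ and $x_+=\max\{x,0\}$.

### B. Threat Models

A user may misreport her cost but not her task set.

An attacker tries to learn one user's bid and may know all the other bids. In our lower bounds, the attacker sees only $\mathcal S$. Our mechanism withstands an attacker who also sees every payment except the victim's own, which must be delivered privately. The privacy proof in [1] covers the sequence of winners and none of the payments.

### C. Desired Properties

- **Individual rationality:** a user who bids her cost never has negative utility.
- **Truthfulness in expectation:** whatever the others bid, bidding her cost maximizes a user's expected utility.
- **$(\epsilon,\delta)$-differential privacy:** for all profiles $b,b'$ that differ in one bid and every set $\mathcal O$ of outcomes,
$$\Pr_b[\mathcal S\in\mathcal O]\le e^\epsilon\Pr_{b'}[\mathcal S\in\mathcal O]+\delta .$$
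When $\delta=0$, we speak of $\epsilon$-differential privacy.

### D. Design Objective

Given $K,f$ and $B$, we want to determine
$$\rho^*(\epsilon,\delta)=\sup_{(K,f)\text{-systems}}\ \inf_{M}\ \sup_{b}\ E[\rho],$$
where $M$ ranges over all $(\epsilon,\delta)$-differentially private mechanisms for the system.

Our lower bounds take the form $E[(r-\rho)_+]\le\tau$. This implies
$$E[\rho]\ge r-\tau\qquad\text{and}\qquad\Pr[\rho\le\alpha]\le\frac{\tau}{r-\alpha}\quad\text{for }\alpha<r.\tag{2}$$
They therefore also limit guarantees that hold only with a given probability, like those of [1].

## IV. Lower Bounds on the Social Cost

In this section, we construct and analyze the hard systems.

### A. Design Rationale

A hard system consists of many copies of one block. A block has *regular users*, whose bids are known, and many *specialists*, almost all of whom bid $B$. Any one specialist reduces the number of regular users needed by a factor of nearly $J+1$. The optimum hires the one cheap specialist. A private mechanism that often finds her must also hire expensive specialists when she is absent, and this costs more than it saves.

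To see where an integer comes from, take a column of $q$ regular users. For every $J$ of them, create a task that only the other $q-J$ can perform. Covering these tasks takes $J+1$ users. A specialist who performs the tasks missed by one particular user reduces this number to one.

With many columns, the cheap specialist's own bid becomes negligible. Letting each task involve several columns then makes room for many specialists without giving any task too many bidders.

### B. Design of the Hard Systems

*Definition 4.1:* Let $r>1$, $u\ge1$ and $0\le\gamma<1$. An *$(N,r,u,\gamma)$-block* is a system with $N$ specialists and some regular users, the latter having fixed bids in $[1,B]$, such that:

(a) the cheapest cover by regular users alone costs between $(1-\gamma)ru$ and $ru$;

(b) if any one specialist bids 1, the cheapest cover containing no other specialist costs between $(1-\gamma)u$ and $u$.

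Given integers $J,d,h,N\ge1$ and $s\ge3$, put $\ell=hd$ and $q=sJ$. The *column block* is defined as follows.

- **Tasks.** There is a task $(D,(A_k)_{k\in D})$ for every $d$-element set $D\subseteq[\ell]$ and every choice of $J$-element sets $A_k\subseteq[q]$.
- **Regular users.** For each column $k\in[\ell]$ and symbol $v\in[q]$, user $(k,v)$ bids 1. She can perform the tasks with $k\in D$ and $v\notin A_k$.
- **Specialists.** Each specialist $a\in[N]$ has a word $w_a\in[q]^\ell$. She can perform the tasks with $w_a(k)\in A_k$ for all $k\in D$.

### C. Analysis of the Hard Systems

**Theorem 1:** For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $J\ge1$ and $K,f\ge2$ be integers, and put $d=\lceil 2\ln K/(J\ln f)\rceil$. Suppose that
$$K\ge C^J,\qquad f\ge\ln^2K,\qquad B\ge CJ^2d,\qquad \epsilon\le\epsilon_J-C(d+\ln J).$$
Then there is a $(K,f)$-system on which every $(\epsilon,\delta)$-differentially private mechanism satisfies
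$$E[(J+1-\rho)_+]\le J\delta+\eta$$
at some profile with all bids in $\{1,B\}$.

We prove two lemmas and then choose the parameters.

**Lemma 4.1:** Take $L=\lceil NB/(r^2u)\rceil$ disjoint copies of an $(N,r,u,\gamma)$-block, where $B\ge ru$. For every $(\epsilon,\delta)$-differentially private mechanism on this system, the specialists can be given bids in $\{1,B\}$ so that
$$E[(r-\rho)_+]\le(r-1)\delta+r\gamma+3\sqrt{\frac{r^5ue^\epsilon}{NB}}.$$

*Proof:* Put $\pi=\sqrt{rue^\epsilon/(NB)}$, so that the last term equals $3r^2\pi$. If $\pi\ge1$, the claim is trivial. Otherwise, draw $\xi_1,\ldots,\xi_L\in\{0,\ldots,N\}$ independently, with
$$\Pr[\xi_c=0]=\pi,\qquad\Pr[\xi_c=a]=(1-\pi)/N\quad\text{for }a\in[N].$$
In copy $c$, specialist $\xi_c$ bids 1 and the other specialists bid $B$. If $\xi_c=0$, they all bid $B$. It suffices to prove the bound on average over $\xi$.

We use three counts:

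- $Z$ is the number of copies with $\xi_c=0$;
- $F$ is the number of winning specialists who bid 1;
- $W$ is the number of winning specialists who bid $B$.

We first bound the ratio in terms of these counts. By (a), (b) and $B\ge ru$, the winners in any copy cost at least $(1-\gamma)u$. They cost at least $(1-\gamma)ru$ unless they include a specialist who bids 1. Thus, with $y=r-(r-1)F/L\in[1,r]$,
$$b(\mathcal S)\ge(1-\gamma)uLy,\qquad \mathcal{OPT}\le uL(1+rZ/L).$$
Since $(1-\gamma)/(1+z)\ge1-\gamma-z$ for $z\ge0$, we obtain
$$r-\rho\le(r-1)F/L+r\gamma+r^2Z/L.$$
Put $W_0=r^2uL/B$, which is at least $N$. By (a), $\mathcal{OPT}\le ruL$, so $W>W_0$ implies $\rho>r$. Hence
$$E[(r-\rho)_+]\le\frac{r-1}{L}\,E\big[F\,\mathbf 1_{W\le W_0}\big]+r\gamma+r^2\pi.\tag{3}$$

Next we apply privacy. Let $G_{c,a}$ be the event that specialist $a$ of copy $c$ wins and that at most $W_0$ specialists bidding $B$ win *outside* copy $c$. Once the coordinates of $\xi$ other than $\xi_c$ are fixed, this event depends only on $\mathcal S$, and the profiles with $\xi_c=a$ and $\xi_c=0$ differ in one bid. Averaging over those coordinates gives
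$$\Pr[G_{c,a}\mid\xi_c=a]\le e^\epsilon\Pr[G_{c,a}\mid\xi_c=0]+\delta.$$
Therefore
$$E\big[F\,\mathbf 1_{W\le W_0}\big]\le\sum_{c,a}\Pr[G_{c,a},\,\xi_c=a]\le\delta L+\frac{e^\epsilon}{\pi N}\sum_{c,a}\Pr[G_{c,a},\,\xi_c=0].$$

In any outcome, the number of pairs $(c,a)$ for which $G_{c,a}$ holds and $\xi_c=0$ is at most $W$. If there is even one such pair, then $W\le W_0+N\le2W_0$. The last sum is thus at most $2W_0$, and
$$\frac1L\,E\big[F\,\mathbf 1_{W\le W_0}\big]\le\delta+\frac{2r^2ue^\epsilon}{\pi NB}=\delta+2r\pi.$$
Substituting into (3) proves the lemma. ■

**Lemma 4.2:** The column block is an $(N,J+1,\ell+1,\gamma)$-block with $\gamma=d/(\ell+1)<1/h$. It has at most $m_0=(eh)^d(es)^{Jd}$ tasks. If
$$f\ge12,\qquad dsJ\le f/2,\qquad m_0<2^{f/2},\qquad N=\lfloor f/12\rfloor s^d,$$
then the words can be chosen so that every task has between 2 and $f$ users.

*Proof:* For (a), note that $J+1$ users from every column form a cover. Conversely, suppose that a set of regular users has at most $J$ members in each of $d$ columns. Take these columns as $D$, and let $A_k$ contain the symbols used in column $k$. The resulting task is uncovered. So a cover by regular users costs at least
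$$(J+1)(\ell-d+1)=(1-\gamma)(J+1)(\ell+1).$$

For (b), specialist $a$ and the $\ell$ users $(k,w_a(k))$ form a cover of cost $\ell+1$. Indeed, a task that $a$ cannot perform has $w_a(k)\notin A_k$ for some $k\in D$. Conversely, suppose that a set with no specialist other than $a$ leaves $d$ columns empty. Take them as $D$, and choose each $A_k$ to avoid $w_a(k)$. The resulting task is uncovered. So a cover with no other specialist costs at least $\ell-d+1=(1-\gamma)(\ell+1)$.

The number of tasks is $\binom{hd}{d}\binom{sJ}{J}^d\le m_0$. Each task has $d(s-1)J$ regular users, which is between 2 and $f/2$.

Finally, choose the words independently and uniformly at random. A given specialist can perform a given task with probability $s^{-d}$. With $t=\lceil f/2\rceil$, the probability that at least $t$ specialists can perform it is at most
$$\binom Nt s^{-dt}\le\Big(\frac{ef}{12t}\Big)^t\le2^{-f/2}.$$
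By the union bound, some choice of words gives every task fewer than $f/2$ specialists. ■

*Proof of Theorem 1:* Throughout, $C$ is sufficiently large in terms of $\eta$. Set
$$r=J+1,\qquad h=\lceil2r/\eta\rceil\le3r/\eta,\qquad\beta=45/\eta,\qquad s=\big\lfloor K^{1/(Jd)}/\beta\big\rfloor.$$

We first estimate $s$. The definition of $d$ gives $K^{1/(Jd)}\le\sqrt f$. If $d=1$, then $K^{1/(Jd)}\ge C$. If $d\ge2$, then $d\le4\ln K/(J\ln f)$, so $K^{1/(Jd)}\ge f^{1/4}\ge\sqrt{\ln C}$. In both cases $K^{1/(Jd)}\ge3\beta$. It follows that
$$s\ge3,\qquad \frac{K^{1/(Jd)}}{2\beta}\le s\le\frac{\sqrt f}{\beta},\qquad Jd\le\ln K.$$

We now check the hypotheses of Lemma 4.2. We have $f\ge12$ and $dsJ\le\sqrt f\ln K/\beta\le f/2$. Since $(J+1)^{1/J}\le2$, we have $(eh)^{1/J}\le6e/\eta$, and so
$$m_0\le(6e^2s/\eta)^{Jd}\le(\beta s)^{Jd}\le K<2^{f/2}.$$
The lemma gives a block with at most $K$ tasks, so disjoint copies of it form a $(K,f)$-system. Its parameters satisfy
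$$u=hd+1\le\frac{4rd}{\eta},\qquad r\gamma\le\frac\eta2,\qquad N\ge\frac{fK^{1/J}}{24(2\beta)^d}.$$

Since $ru\le16J^2d/\eta\le B$, Lemma 4.1 applies. It bounds $E[(J+1-\rho)_+]$ by
$$J\delta+\frac\eta2+3\sqrt{\frac{96\,r^6d\,(2\beta)^d}{\eta}\;e^{\epsilon-\epsilon_J}}.$$
Because $r\le2J$ and $e^{\epsilon-\epsilon_J}\le e^{-Cd}J^{-C}$, the last term is at most $\eta/2$. ■

Below the budget $\ln(fB)$, a much simpler block suffices.

**Theorem 2:** Let $f\ge2$ and $1<r\le B$. There is a $(1,f)$-system on which every $(\epsilon,\delta)$-differentially private mechanism has a profile with
$$E[(r-\rho)_+]\le(r-1)\delta+3\sqrt{\frac{r^5e^\epsilon}{(f-1)B}}.$$

*Proof:* One task, one regular user bidding $r$, and $f-1$ specialists form an $(f-1,r,1,0)$-block. Apply Lemma 4.1. ■

*Remarks:* Theorem 6 of [1], whose proof is omitted there, asserts differential privacy at any constant budget and any $\delta\in(0,\frac12]$. It also asserts that $\Pr[\rho\le2^tH_K]\ge1-e^{-t}$ for every constant $t>0$. Take $K=t=1$ and $r=B=50$, and let $f\to\infty$. Theorem 2 and (2) give
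$$\Pr[\rho\le2]\le\frac{24.5+o(1)}{48}<1-\frac1e.$$
So no mechanism has both properties. We do not contradict the bound in [1] for the linear score function, whose $O(\ln n)$ term may depend on $\epsilon$, $\delta$ and $B$.

## V. StageGuard: A Matching Auction Mechanism

In this section, we show that a budget slightly above $\epsilon_J$ is enough for ratio $J+\eta$.

### A. Design Rationale

StageGuard protects a bid by occasionally replacing it with a fictitious one. The danger is that an expensive user then looks cheap and wins. To limit this, StageGuard looks at few bids. It works in $J$ stages, and each stage considers only the users who can perform many of the remaining tasks.

Exact optimization within a stage has a second benefit. A user's bid affects the outcome only through the stage in which she is selected. Hence $J+1$ fictitious behaviors are enough to imitate every possible bid.

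### B. Design of StageGuard

Fix an integer $J\ge1$ and $\eta\in(0,1)$. Put
$$\mu=\frac{\eta}{3JfBK^{1/J}},\qquad\lambda_j=K^{j/J-1}\quad(0\le j\le J).$$

*1) Bid Perturbation Phase.* Each user $i$ receives a price $z_i^j\in[1,B]$ for each stage $j\in[J]$. The platform independently assigns her one of three modes.

- *Kept*, with probability $1-\mu$: all her prices equal $b_i$.
- *Decoy*, with probability $\mu/2$: draw $k$ uniformly from $[J+1]$. Her price is $B$ in stages $j<k$ and 1 in stages $j\ge k$.
- *Probe*, with probability $\mu/2$: draw $y_i$ uniformly from $[1,B]$. All her prices equal $y_i$.

Decoys provide privacy, and probes are used to compute payments. We call a user *altered* if she is not kept.

*2) Winner Selection Phase.* Start with $\mathcal T_0=\mathcal T$. For $j=1,\ldots,J$, do the following.

1. Form the candidate set $\mathcal R_j=\{i:\lambda_j|\Gamma_i\cap\mathcal T_{j-1}|\ge1\}$.
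2. Let $S_j$ be the subset $S\subseteq\mathcal R_j$ that minimizes
$$z^j(S)+\lambda_j|\mathcal T_{j-1}\setminus\Gamma(S)|.\tag{4}$$
In stage $J$, only sets that cover $\mathcal T_{J-1}$ are allowed. Ties are broken by a fixed order on the subsets of $\mathcal U$.
3. Set $\mathcal T_j=\mathcal T_{j-1}\setminus\Gamma(S_j)$.

The winner set is $\mathcal S=S_1\cup\cdots\cup S_J$. Since $\lambda_J=1$, every user who can perform a remaining task is a candidate in stage $J$. That stage is therefore feasible, and $\mathcal S$ is a cover.

*3) Payment Determination Phase.* A winner $i$ receives
$$p_i=\begin{cases}b_i,&\text{if she is kept};\\ B,&\text{if she is a decoy};\\ B+\dfrac{2(1-\mu)(B-1)}{\mu}\,\mathbf 1_{y_i\ge b_i},&\text{if she is a probe}.\end{cases}$$

### C. Analysis of StageGuard

**Theorem 3:** On every $(K,f)$-system, StageGuard is individually rational and truthful in expectation, and it satisfies $E[(\rho-J)_+]\le\eta$ at every profile. It is $\epsilon$-differentially private with
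$$\epsilon=\epsilon_J+\ln\frac{6J(J+1)}{\eta}.$$
The privacy guarantee for $b_i$ also covers all payments other than $p_i$.

*Proof:* Every winner receives at least her bid, which gives individual rationality. Lemmas 5.2–5.4 establish the other properties. ■

**Lemma 5.1:** Fix $\mathcal T_{j-1}$ and the stage-$j$ prices of all users but $i$. If $i\notin S_j$, raising $z_i^j$ does not change $S_j$. If $i\in S_j$, lowering $z_i^j$ does not change $S_j$.

*Proof:* The allowed sets do not depend on the stage-$j$ prices. In the first case, the value of (4) at $S_j$ is unchanged and no other value falls. In the second, the value at $S_j$ falls by at least as much as any other. In both cases, $S_j$ remains the first minimizer in the fixed order. ■

**Lemma 5.2:** StageGuard is truthful in expectation.

*Proof:* Fix the other users' bids. Let $P_i(y)$ be the probability that $i$ wins when all her prices equal $y$. If she loses in some run, then by Lemma 5.1 raising $y$ leaves every stage of that run unchanged. So $P_i$ is non-increasing.

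When $i$ is altered, her bid affects only the extra payment for a probe. The expectation of that extra payment is $(1-\mu)\int_{b_i}^BP_i(y)\,dy$. Up to a term independent of $b_i$, her expected utility is therefore
$$(1-\mu)\Big[(b_i-c_i)P_i(b_i)+\int_{b_i}^BP_i(y)\,dy\Big].$$
Its value at the bid $c_i$ exceeds its value at $b_i$ by
$$(1-\mu)\int_{c_i}^{b_i}\big(P_i(y)-P_i(b_i)\big)\,dy,$$
which is non-negative whichever of $b_i$ and $c_i$ is larger. ■

**Lemma 5.3:** Changing $b_i$ changes the probability of any event concerning $\mathcal S$ and $(p_{i'})_{i'\ne i}$ by a factor of at most $2(J+1)/\mu=e^\epsilon$.

*Proof:* Condition on all random choices made for the other users. Their payments are then functions of $\mathcal S$, so it suffices to consider $\mathcal S$.

Let $o$ be the winner set when $i$ is kept with bid $b_i$. Let $k$ be the stage in which she is selected in that run, with $k=J+1$ if she loses. The decoy with this index $k$ produces the same run:

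- before stage $k$, it raises the price of a user who is not selected, and Lemma 5.1 applies;
- in stage $k$, it lowers the price of a user who is selected, and Lemma 5.1 applies again;
- after stage $k$, she has no remaining tasks and is not a candidate.

Thus $o$ has probability at least $\mu/(2(J+1))$ under every other bid $b_i'$.

When $i$ is altered, the winner set does not depend on her bid. Hence no outcome other than $o$ is more likely under $b_i$ than under $b_i'$, and the probability of $o$ is larger by at most $1-\mu$. The ratio of the two probabilities of $o$ is at most
$$1+(1-\mu)\frac{2(J+1)}{\mu}\le\frac{2(J+1)}{\mu}.$$
Averaging over the conditioning completes the proof. ■

**Lemma 5.4:** At every profile, $E[(\rho-J)_+]\le\eta$.

*Proof:* Fix an optimal cover $S^*$ for $b$. Since bids are at least 1, we have $|S^*|\le\mathcal{OPT}$. Let $X$ be the number of altered users in $S^*$, and put $V=\mathcal{OPT}+BX$. Then $z^j(S^*)\le V$ for every $j$, and
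$$E[X]\le\mu\,\mathcal{OPT},\qquad E[V]\le2\,\mathcal{OPT}.$$

We first show that the minimum of (4) is at most $V$ in every stage. Consider the set $S^*\cap\mathcal R_j$, which is allowed also when $j=J$. Each task of $\mathcal T_{j-1}$ that it leaves uncovered belongs to some user $i\in S^*\setminus\mathcal R_j$. Such a user satisfies $\lambda_j|\Gamma_i\cap\mathcal T_{j-1}|<1\le z_i^j$. So (4) is at most $z^j(S^*)\le V$ at this set. Consequently
$$z^j(S_j)\le V,\qquad|\mathcal T_j|\le V/\lambda_j.\tag{5}$$
The second inequality also holds for $j=0$, because $|\mathcal T|\le K|S^*|$.

Since every task has at most $f$ users,
$$|\mathcal R_j|\le\lambda_j\sum_i|\Gamma_i\cap\mathcal T_{j-1}|\le\lambda_jf|\mathcal T_{j-1}|\le fK^{1/J}V.\tag{6}$$

Let $\mathcal R=\bigcup_j\mathcal R_j$, and let $Y$ be the number of altered users in $\mathcal R$. The selection phase does not read the prices of user $i$ until she has become a candidate. Whether $i\in\mathcal R$ is therefore determined by the other users' prices, and it is independent of whether $i$ is altered. With (6), this gives
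$$E[Y]=\mu\,E|\mathcal R|\le2\mu JfK^{1/J}\,\mathcal{OPT}.$$

A kept winner's bid equals her price, and an altered winner's bid is at most $B$. By (5), $b(\mathcal S)\le JV+BY$. Hence
$$E[(\rho-J)_+]\le\frac{JB\,E[X]+B\,E[Y]}{\mathcal{OPT}}\le3\mu JfBK^{1/J}=\eta.\qquad■$$

*Remarks:* Minimizing (4) is a weighted set cover problem, in which each penalty acts as a singleton set. StageGuard therefore makes $J$ calls to an exact solver. Even without privacy, no polynomial-time mechanism has constant ratio on all systems unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [19]. As in [18], the payments have high variance.

## VI. The Optimal Ratio

We now compare the two bounds. Under the hypotheses of Theorem 1, inequality (2) gives
$$\rho^*(\epsilon,\delta)\ge\delta+(1-\delta)(J+1)-\eta.\tag{7}$$

For the other direction, run StageGuard with probability $1-\delta$. With probability $\delta$, select a cheapest cover with fixed tie-breaking and pay each winner her critical bid in $[1,B]$. This mixture is individually rational, truthful in expectation and $(\epsilon,\delta)$-differentially private. So whenever $\epsilon$ is at least the budget in Theorem 3,
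$$\rho^*(\epsilon,\delta)\le\delta+(1-\delta)J+\eta.\tag{8}$$

**Theorem 4:** Fix $\delta\in[0,1)$. Let $K\to\infty$ with $f,B\ge\ln^2K$, and write $\sigma=\epsilon-\ln(fB)$.

1. If $(\ln K)/\sigma\to x$ for a non-integer $x>0$, then
$$\rho^*(\epsilon,\delta)\to\delta+(1-\delta)\lceil x\rceil.$$
2. If $\sigma/\ln\ln K\to\infty$ and $\sigma/\ln K\to0$, then
$$\rho^*(\epsilon,\delta)=(1-\delta+o(1))\,\frac{\ln K}{\sigma}.$$
3. Fix a non-integer $\alpha>1$ and a constant $c>0$. If $f\ge K^c$, then
$$\inf\{\epsilon:\rho^*(\epsilon,0)\le\alpha\}=\ln(fB)+\frac{\ln K}{\lfloor\alpha\rfloor}\pm O_{\alpha,c}(1).$$
For this part, $B$ need only exceed a constant depending on $\alpha$ and $c$.

All three statements remain true if mechanisms must be individually rational and truthful in expectation.

*Proof:* For part 1, fix $\eta$. With $J=\lceil x\rceil$, we have $\epsilon-\epsilon_J\to\infty$, so (8) applies. If $x<1$, the matching lower bound is $\rho\ge1$. Otherwise, take $J=\lfloor x\rfloor$ in Theorem 1. Then $\epsilon_J-\epsilon=\Omega(\ln K)$ and $d=o(\ln K)$. All the hypotheses hold for large $K$, so (7) applies. Now let $\eta\to0$.

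For part 2, fix $\theta\in(0,1)$ and $\eta=\frac12$. With $J=\lceil(1+\theta)(\ln K)/\sigma\rceil$, we have $\epsilon-\epsilon_J\ge\theta\sigma/(1+\theta)$ and $\ln J=o(\sigma)$. So (8) applies.

For the lower bound, take $J=\lfloor(1-\theta)(\ln K)/\sigma\rfloor$ and put $\kappa=(\ln K)/J$. Then $\kappa\ge\sigma/(1-\theta)\to\infty$, so $K\ge C^J$ for large $K$. Moreover,
$$\epsilon_J-\epsilon\ge\theta\kappa,\qquad d+\ln J\le1+\frac{2\kappa}{\ln f}+\ln\ln K=o(\kappa).$$
For large $K$, we also have $J^2d\le J^2\kappa=J\ln K=o(\ln^2K)$. So (7) applies. Now let $\theta\to0$.

For part 3, take $J=\lfloor\alpha\rfloor$, so that $d\le\lceil2/c\rceil$. Apply (8) with $\eta=\alpha-J$ and (7) with $\eta=(J+1-\alpha)/2$.

The final assertion holds because (7) covers all private mechanisms and (8) is attained by one with both incentive properties. ■

*Remarks:* We can also identify the budget at which a guarantee like the one claimed in [1] becomes possible. Theorem 3 with $J=\lceil\ln K\rceil$ gives expected ratio $O(H_K)$ at $\epsilon=\ln(fB)+O(\ln\ln K)$. Conversely, let $\delta\le\frac12$ and $B\ge4\alpha$. Theorem 2 with $r=4\alpha$ shows that an expected ratio of $\alpha=O(H_K)$ requires $\epsilon\ge\ln(fB)-O(\ln\ln K)$.

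## VII. Conclusion

In this paper, we have determined how much social cost bid privacy forces in covering auctions with large task sets, when $f,B\ge\ln^2K$. The optimal ratio under pure differential privacy descends an integer staircase, with steps near $\ln(fB)+(\ln K)/J$. Requiring individual rationality and truthfulness in expectation does not change this limit. Our staircase lower bound does not cover systems with a constant number of bidders per task, and it leaves open the shape of the transition within each step.

## References

[1] J. Lin, D. Yang, M. Li, J. Xu, and G. Xue, "BidGuard: A framework for privacy-preserving crowdsensing incentive mechanisms," in *Proc. IEEE CNS*, 2016.

[2] J. Lin, D. Yang, M. Li, J. Xu, and G. Xue, "Frameworks for privacy-preserving mobile crowdsensing incentive mechanisms," *IEEE Trans. Mobile Comput.*, 2018.

[3] Z. Feng, Y. Zhu, Q. Zhang, L. M. Ni, and A. V. Vasilakos, "TRAC: Truthful auction for location-aware collaborative sensing in mobile crowdsourcing," in *Proc. INFOCOM*, 2014.

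[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[5] H. Jin, L. Su, B. Ding, K. Nahrstedt, and N. Borisov, "Enabling privacy-preserving incentives for mobile crowd sensing systems," in *Proc. ICDCS*, 2016.

[6] X. Jin and Y. Zhang, "Privacy-preserving crowdsourced spectrum sensing," *IEEE/ACM Trans. Netw.*, vol. 26, no. 3, 2018.

[7] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[8] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *Proc. FOCS*, 2012.

[9] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, "Differentially private combinatorial optimization," in *Proc. SODA*, 2010.

[10] P. Kamath, R. Kumar, and P. Manurangsi, "Differential privacy meets fixed parameter tractability: Algorithms and lower bounds," arXiv:2609.12508, 2026.

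[11] A. Sealfon, "Shortest paths and distances with differential privacy," in *Proc. PODS*, 2016.

[12] J. Imola, R. Pagh, and L. Retschmeier, "Lower bounds for private graph optimization problems using reconstruction attacks," arXiv:2609.10877, 2026.

[13] S. Har-Peled, P. Indyk, S. Mahabadi, and A. Vakilian, "Towards tight bounds for the streaming set cover problem," in *Proc. PODS*, 2016.

[14] S. Assadi, "Tight space-approximation tradeoff for the multi-pass streaming set cover problem," in *Proc. PODS*, 2017.

[15] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, no. 5, 1994.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[17] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, no. 309, 1965.

[18] M. Babaioff, R. D. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, vol. 62, no. 2, 2015.

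[19] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.
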